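# On the Number of Voting Weights Needed in Jury Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crowdsourcing system often settles a yes/no task by combining the votes of a jury. *Majority Voting* (MV) gives every selected worker the same weight. *Bayesian Voting* (BV) is optimal, but may give every worker a different weight. In this paper, we ask how much accuracy is lost when only $k$ different positive weights, or *tiers*, are allowed. We assume independent workers with known qualities and a uniform prior. For juries of at most $n$ workers, with $n\ge 2k+3$, we prove that the worst-case loss is $\Theta(\min\{1,\ln^2(n/k)/k^2\})$. Least-squares clustering of the workers' log-odds attains this rate. When $k$ is proportional to $\ln n$, we find the exact limit of the loss. In particular, $\lceil\frac12\ln n\rceil$ tiers lose less than 1% for all sufficiently large $n$. When $k=o(\ln n)$, the worst-case loss tends to $1/2$, and the fraction of the BV error exponent that can be guaranteed is $(1+o(1))\,k/\log_4 n$.

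## 1. INTRODUCTION

Crowd workers differ in reliability, and a task provider must decide both whom to hire and how much to trust each vote. The *Jury Selection Problem* (JSP) asks for the most accurate jury within a budget. Cao et al. [3] studied it under MV. Zheng, Cheng, Maniu and Mo [16] showed that BV maximizes the *Jury Quality* (JQ), the probability of a correct result, and measured gains of several percentage points over MV.

To evaluate BV, the algorithm of [16] rounds the workers' log-odds into equal-width buckets. The number it returns is itself the JQ of a voting strategy, namely the one that uses bucket numbers as weights. Its 1% guarantee uses $200n$ buckets for $n$ workers, yet 50 buckets were almost exact in the experiments. This raises two questions. (1) How many different weights does a jury need? (2) How should they be chosen?

Consider four workers with qualities $0.8, 0.7, 0.7, 0.7$. The best use of MV is to drop the last worker, which gives a JQ of 82.6%. The two-tier weights $(2,1,1,1)$ give 84.7%, the same as BV. For general juries, with independent votes and a uniform prior, we prove the following.

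1. With $k$ tiers and at most $n$ workers, where $n\ge 2k+3$, the worst-case loss has order $\min\{1,\ln^2(n/k)/k^2\}$ (Theorems 1 and 2).
2. Suppose $(\ln n)/(4k)\to\xi\in(0,\infty)$, and let $\Phi$ be the standard normal distribution function. If BV has quality at least $\Phi(z)$ for a fixed $z>0$, the best guarantee for $k$ tiers tends to $\Phi(z\sqrt{\tanh(\xi)/\xi})$ (Theorem 3).
3. Suppose $k=o(\ln n)$. Then $k$ tiers can reduce the error exponent by a factor of $(1+o(1))(\log_4 n)/k$, and by no more (Theorem 4). For $k=1$, this is the worst-case gap between the MV and BV versions of JSP.

The main difficulty is the square in the first result. A weight error of size $\delta$ can cost order $\delta$ in JQ, because the jury may often be nearly tied. We show that frequent near-ties force the log-odds to lie close to a lattice. In that case they can be clustered unusually well, and the two effects offset each other.

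Section 2 defines the problem. Sections 3 and 4 prove the upper and lower bounds, and Section 5 derives the exact limits. Section 6 treats budgets and priors. We discuss related works in Section 7 and conclude in Section 8.

## 2. DATA MODEL & PROBLEM DEFINITION

### 2.1 Data Model

We use the model of [16]. A task has two possible answers, equally likely until Section 6. In a jury $J$, worker $i$ is correct with known probability $q_i\in[1/2,1)$, independently of the other workers and of the true answer. Put $x_i=1$ if she is correct and $x_i=-1$ otherwise. Let

$$a_i=\tfrac12\ln\frac{q_i}{1-q_i},\qquad\text{so that}\qquad \mathbb E x_i=\tanh a_i .$$

Workers are numbered so that $a_1\ge a_2\ge\cdots$. Norms are Euclidean, and $c,C$ denote positive absolute constants that may change between occurrences.

**Table 1: Table of Symbols**

| Symbol | Description |
|---|---|
| $b$ | a vector of nonnegative voting weights |
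| $S,\ T$ | the margins $a\cdot x$ and $b\cdot x$ |
| $h(u),\ H$ | $\ln\cosh u$ and $\sum_i h(a_i)$ |
| $\psi(t)$ | $\sum_i\sin^2(ta_i)$ |
| $a_A$ | the restriction of $a$ to a set $A$ of workers |
| $\Pr_U,\ \mathbb E_U$ | probability and expectation for independent fair signs |

### 2.2 Problem Definition

Weighted voting with weights $b$, with ties broken by a fair coin, has quality

$$JQ(J,b)=\Pr(T>0)+\tfrac12\Pr(T=0).$$

BV is the case $b=a$, and no strategy, deterministic or randomized, does better [11, 16]. We write $JQ_{BV}(J)=JQ(J,a)$.

DEFINITION 1. *A nonnegative vector is* $k$-tier *if it has at most $k$ different positive entries. Let $JQ_k(J)$ be the maximum of $JQ(J,b)$ over $k$-tier vectors $b$, and let*

$$L(n,k)=\sup_{|J|\le n}\,[\,JQ_{BV}(J)-JQ_k(J)\,].$$

A worker of weight zero is left out. Thus $JQ_1(J)$ is the quality of MV on the best sub-jury.

We record four facts. The probability of a sign vector $x$ is $2^{-|J|}e^{S-H}$. Pairing $x$ with $-x$ gives

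$$JQ_{BV}(J)-JQ(J,b)=e^{-H}\,\mathbb E_U\big[\sinh(S)\,(1-\operatorname{sgn}T)\,\mathbb 1_{\{S>0\}}\big].\tag{1}$$

Markov's inequality gives

$$1-JQ(J,b)\le \mathbb E e^{-T}=\exp\Big(-\sum_i[h(a_i)-h(a_i-b_i)]\Big).\tag{2}$$

Since $\cosh\sqrt u$ is convex, every set $A$ satisfies

$$\prod_{i\in A}\cosh a_i=\mathbb E_U\cosh(a_A\cdot x_A)\ge\cosh\|a_A\|\ge\tfrac12e^{\|a_A\|}.\tag{3}$$

Finally, a sign $x$ of mean $m$ has $|\mathbb Ee^{\mathrm iux}|^2=1-(1-m^2)\sin^2u$. So for independent signs with means at most $\tanh\lambda$ in absolute value,

$$|\mathbb Ee^{\mathrm itS}|\le\exp\big(-\psi(t)/(2\cosh^2\lambda)\big).\tag{4}$$

## 3. LEAST-SQUARES VOTING STRATEGY

DEFINITION 2. *A* least-squares $k$-tier vector *for $a$ is a $k$-tier vector $b$ that minimizes $\|a-b\|$.*

This is one-dimensional $k$-means clustering with an extra center fixed at zero. Each positive weight is the mean of the $a_i$ in its tier. The tiers can be taken to be consecutive in sorted order [7], so dynamic programming finds them in $O(kn^2)$ arithmetic operations.

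THEOREM 1. *For every jury of $n$ workers and every $k\ge1$, a least-squares $k$-tier vector $b$ satisfies*

$$JQ_{BV}(J)-JQ(J,b)\le C\,\frac{\ln^2(2+n/k)}{k^2}.$$

Closeness of $b$ to $a$ does not alone give a quadratic loss. By Equation 1, replacing $a=(2+\delta,1,1)$ by $b=(2-\delta,1,1)$ loses order $\delta$. We first bound the loss by an integral that is large only if $\psi$ is often small (Section 3.1). We then show that a small value of $\psi$ yields a good clustering (Section 3.2).

### 3.1 Loss Caused by Rounding

We use Esseen's inequality [6]: for any random variable $X$, every interval of length $\tau$ has probability at most $C\tau\int_0^{1/\tau}|\mathbb Ee^{\mathrm itX}|\,dt$.

LEMMA 1. *If $\tau=\|a-b\|\in(0,1/2]$, then*

$$JQ_{BV}(J)-JQ(J,b)\le Ce^{-\|a\|}\,\tau^2\int_0^{1/\tau}e^{-\psi(t)/5}\,dt .$$

PROOF. Put $d=a-b$. In Equation 1, use

$$1-\operatorname{sgn}T\le2e^{-T/\tau}=2e^{d\cdot x/\tau}e^{-S/\tau}.$$

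Let $\mathbb E'$ refer to the law with density proportional to $e^{d\cdot x/\tau}$ relative to fair signs. Its normalizing constant is $\prod_i\cosh(d_i/\tau)\le e^{1/2}$. With Equation 3, the loss is at most

$$Ce^{-\|a\|}\,\mathbb E'\big[\sinh(S)e^{-S/\tau}\mathbb 1_{\{S>0\}}\big].$$

Under this law the signs are independent, with means at most $\tanh1$ in absolute value. By Equation 4 and Esseen's inequality, $S$ falls in any interval of length $\tau$ with probability at most $C\tau\int_0^{1/\tau}e^{-\psi/5}$.

On $((l-1)\tau,l\tau]$ we have $\sinh(S)e^{-S/\tau}\le l\tau e^{-(l-1)/2}$, because $\tau\le1/2$. Summing over $l\ge1$ proves the lemma. □

### 3.2 Near-Ties Give Better Tiers

The next lemma is a form of geometric rounding (compare [2]).

LEMMA 2. *For $y\in\mathbb R^D$ and an integer $\ell\ge1$, some $y'$ with at most $4\ell$ different entries satisfies*

$$\|y-y'\|\le\frac2\ell\ln\big(1+\sqrt{D/\ell}\big)\,\|y\|.$$

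PROOF. Assume $y\ne0$ and $D>\ell$, since otherwise $y'=y$ works. Keep the $\ell$ entries of largest absolute value. The others satisfy $|y_i|\le\|y\|/\sqrt\ell$.

Put $\eta=\|y\|/\sqrt D$ and $g=\ell^{-1}\ln(1+\sqrt{D/\ell})$. Round each remaining entry toward zero to a number $\pm\eta(e^{lg}-1)$, with $l\in\{0,\dots,\ell\}$. Its error is at most $g(|y_i|+\eta)$. The error vector therefore has norm at most $2g\|y\|$, and at most $3\ell+1$ values occur. □

For the rest of this section, suppose $n>k\ge20$, let $b$ be a least-squares vector, and put

$$m=\lfloor k/20\rfloor,\qquad \gamma=\frac2m\ln\big(1+\sqrt{n/m}\big),\qquad\tau=\|a-b\|.$$

Then $1/m\le\gamma\le C\ln(2+n/k)/k$.

Any real vector with at most $k$ different entries is at distance at least $\tau$ from $a$. Indeed, replacing its negative entries by zero makes it $k$-tier and does not increase the distance. In particular, Lemma 2 gives

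$$\tau\le\gamma\|a\|.\tag{5}$$

LEMMA 3. *If $a_m>0$ and $0<t\le m/a_m$, then*

$$\tau\le\pi\gamma\sqrt{\psi(t)}\,\max\{1/t,\ a_m\}.$$

PROOF. We construct a competing vector. Keep $a_1,\dots,a_m$. For $i>m$, write $a_i=\pi p_i/t+r_i$, where $p_i$ is an integer nearest to $ta_i/\pi$. Since $|tr_i|\le\pi/2$,

$$\|r\|\le\frac{\pi}{2t}\sqrt{\psi(t)}.$$

Group these workers by $p_i$. The number $M$ of groups satisfies

$$M\le ta_m/\pi+3/2\le2\max\{1,ta_m\}\le2m.$$

In a group of size $D$, apply Lemma 2 to the residuals $r_i$, with $\ell=\lceil m/M+mD/n\rceil$. Since $\ell\ge m/M$ and $D/\ell\le n/m$, the relative error is at most $M\gamma$. Add $\pi p_i/t$ back to the rounded residuals.

The values of $\ell$ sum to at most $2m+M\le4m$. The resulting vector thus has at most $17m\le k$ different entries. Hence $\tau\le M\gamma\|r\|$, which gives the claim. □

### 3.3 Approximation Error Bound

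PROOF OF THEOREM 1. The theorem is immediate if $k<20$, $n\le k$, $\tau=0$ or $\gamma>1/4$. We exclude these cases. Note that $\tau>0$ implies $a_m>0$.

(1) *Suppose $\tau\le1/2$.* Since $\|a\|e^{-\|a\|}\le1$, by Lemma 1 it suffices to prove

$$\tau^2\int_0^{1/\tau}e^{-\psi(t)/5}\,dt\le C\gamma^2\|a\|.\tag{6}$$

For $t\le1/a_m$, Lemma 3 gives $\psi(t)\ge(\tau t/(\pi\gamma))^2$. This range contributes at most $C\tau\gamma$ to the left side, which suffices by Equation 5.

The remaining range $(1/a_m,1/\tau]$ is nonempty only if $\tau<a_m$. In that case Hölder's inequality gives

$$\int_0^{1/\tau}e^{-\psi/10}\,dt\le\prod_{i=1}^m\Big(\int_0^{1/\tau}e^{-m\sin^2(ta_i)/10}\,dt\Big)^{1/m}\le\frac{C}{\tau\sqrt m}.\tag{7}$$

For the last step, the $i$-th integral is covered by at most $2a_i/\tau$ periods, each contributing at most $C/(a_i\sqrt m)$.

Put $s=\tau/(\gamma a_m)$.

- If $s\le1$, Equation 7 bounds the remaining contribution by $C\tau/\sqrt m\le C\gamma a_m/\sqrt m$.
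- If $s>1$, then $1/\tau\le m/a_m$, so Lemma 3 gives $\psi\ge s^2/\pi^2$ throughout the remaining range. By Equation 7, the contribution is at most $C(\gamma a_m/\sqrt m)\,s\,e^{-s^2/(10\pi^2)}\le C\gamma a_m/\sqrt m$.

Since $a_m\le\|a\|/\sqrt m$ and $1/m\le\gamma$, Equation 6 follows.

(2) *Suppose $\tau>1/2$.* Then $\|a\|>1/(2\gamma)$. Weight zero is always available, so $|a_i-b_i|\le a_i$, and every summand in Equation 2 is nonnegative.

Let $A=\{i:|a_i-b_i|\le a_i/2\}$. Outside $A$, the squares $a_i^2$ sum to at most $4\tau^2\le\|a\|^2/4$. Hence $\|a_A\|\ge\|a\|/2$. On $A$, convexity gives $h(a_i-b_i)\le h(a_i)/2$. Equations 2 and 3 now give

$$1-JQ(J,b)\le\sqrt2\,e^{-\|a\|/4}\le\sqrt2\,e^{-1/(8\gamma)}\le C\gamma^2.\qquad\square$$

## 4. OPTIMALITY OF THE BOUND

THEOREM 2. *For all $k\ge1$ and $n\ge2k+3$,*

$$L(n,k)\ge c\,\min\Big\{1,\frac{\ln^2(2+n/k)}{k^2}\Big\}.$$

We first construct log-odds that are far from every $k$-tier vector. We then convert this distance into a loss of JQ.

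### 4.1 A Jury That Is Hard to Cluster

Assume $n\ge2k+3$, and put

$$j=k+1,\qquad w_i=(i+j)^{-1/2}\quad(1\le i\le n),\qquad\Lambda=\ln(1+n/j).$$

Then $\Lambda>1$ and $\Lambda/2\le\|w\|^2\le\Lambda$.

For $R=e^{2\xi}>1$, let $\Delta(u)=\min\{u-1,R-u\}$. Splitting the integrals at $(R+1)/2$ gives

$$\int_1^R\frac{\Delta(u)^2}{u^2}\frac{du}u=2(\xi-\tanh\xi),\qquad\int_1^R\Big(1-\frac{\Delta(u)}u\Big)\frac{du}u=2\ln\frac{2R}{R+1}.\tag{8}$$

LEMMA 4. *Let $\xi=\Lambda/(4j)$. Every $k$-tier vector $b$ satisfies*

$$\|w-b\|\ge\sqrt{\Lambda\Big(1-\frac{\tanh\xi}{\xi}\Big)}-\frac1{\sqrt8\,j}.\tag{9}$$

*Moreover, $\|w-b\|\ge c_0\min\{1,\Lambda/k\}\,\|w\|$ for an absolute constant $c_0\in(0,1]$.*

PROOF. Let $B$ consist of the endpoints of $[(n+j)^{-1/2},j^{-1/2}]$ and the entries of $b$ inside this interval. Then $|w_i-b_i|\ge\operatorname{dist}(w_i,B)$.

The set $B$ cuts the interval into at most $j$ pieces. Write their endpoint ratios as $e^{2\xi_l}$, so that $\sum_l\xi_l=\Lambda/4$. The substitution $u=s^{-1/2}$, Equation 8 and convexity give

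$$\int_j^{n+j}\operatorname{dist}(s^{-1/2},B)^2\,ds=4\sum_l(\xi_l-\tanh\xi_l)\ge4j(\xi-\tanh\xi).$$

Replace $s^{-1/2}$ by $w_i$ on each cell $[i+j-1,i+j]$. By Cauchy–Schwarz applied to the derivative on each cell, the squared $L^2$ norm of this change is at most $\int_j^\infty ds/(4s^3)=1/(8j^2)$. Distance to $B$ is 1-Lipschitz, so Equation 9 follows.

For the second claim, use $1-\tanh(\xi)/\xi\ge\min\{1,\xi^2\}/5$. If $\Lambda\ge4$, the subtracted term in Equation 9 is at most half the first term, and we are done.

If $\Lambda<4$, the $w_i$ are at least $cj^{-3/2}$ apart, while $b$ takes at most $j$ values. At least $n-j\ge j$ coordinates then have error at least $cj^{-3/2}/2$. This gives $\|w-b\|\ge c/j$, which suffices. □

### 4.2 From Distance to Loss

Consider the jury with $a=w/\|w\|$, and put

$$\theta=c_0\min\{1,\Lambda/k\}\ge c_0/k,\qquad I=[\theta/20,\ \theta/10].$$

The interval $I$ can be much shorter than the error term of the Berry–Esseen theorem, so we need a local estimate. We use Selberg's functions [15]: for every bounded interval $I$ and every $W>0$, there are continuous integrable functions $F^-\le\mathbb 1_I\le F^+$ whose Fourier transforms vanish outside $[-W,W]$, with $\int|F^\pm-\mathbb 1_I|\le2\pi/W$.

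LEMMA 5. *For all sufficiently large $n$, all $k$ with $n\ge2k+3$, and all unit vectors $d\perp a$, the variable $Z=d\cdot x$ satisfies*

$$\Pr\nolimits_U(S\in I,\ Z\le-1/8)\ge c\,\theta .$$

PROOF. We argue along an arbitrary sequence of choices $(n,k,d)$ with $n\to\infty$. Note that $a_1^2\le2/(j\Lambda)\to0$.

For $\lambda\in\{0,1,2\}$, let $P_\lambda$ have density $e^{-\lambda Z}/\prod_i\cosh(\lambda d_i)$ relative to fair signs. Let $\chi$ be the characteristic function of $S$ under $P_\lambda$.

*Step 1: for every fixed $K>0$,*

$$\int_0^{K/\theta}|\chi(t)-e^{-t^2/2}|\,dt\to0.\tag{10}$$

Since $a\cdot d=0$, the mean of $S$ is $\sum_ia_i(\lambda d_i-\tanh\lambda d_i)=O(a_1)$. Its variance is $1-O(a_1^2)$. The Lindeberg theorem gives $\chi(t)\to e^{-t^2/2}$. For $t\le1/a_1$, Equation 4 gives $|\chi(t)|\le e^{-ct^2}$, so dominated convergence handles this range.

Suppose $1/a_1<t\le K/\theta$. This requires $k\ge c_0/(Ka_1)$, a bound that tends to infinity. Consider $u_i=ta_i$ for $1\le i\le j+1$. These points span an interval of length at least $u_1/5\ge1/5$, in steps of length at most $u_1/j\le Ka_1/c_0=o(1)$.

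At least half of that interval is at distance $1/40$ or more from $\pi\mathbb Z$, and at least $j/10$ steps meet this part. Hence $\psi(t)\ge cj$. By Equation 4, the integral of $|\chi|$ over the range is at most $CKke^{-ck}=o(1)$. The Gaussian tail also vanishes, proving Equation 10.

*Step 2: a local limit.* Let $G$ be standard normal, and take Selberg's functions with $W=K/\theta$. For fixed $K$ their $L^1$ norms are $O(\theta)$. Fourier inversion and Equation 10 give $\mathbb E_{P_\lambda}F^\pm(S)-\mathbb EF^\pm(G)=o(\theta)$. Also,

$$|\mathbb EF^\pm(G)-\Pr(G\in I)|\le2\pi\theta/K,\qquad \Pr(G\in I)\ge\theta/60.$$

Since $K$ is arbitrary, $P_\lambda(S\in I)=(1+o(1))\Pr(G\in I)$.

*Step 3: conditioning.* It follows that

$$\mathbb E_U[e^{-\lambda Z}\mid S\in I]=(1+o(1))\prod_i\cosh(\lambda d_i).$$

The product is at least $3/2$ for $\lambda=1$ and at most $e^2$ for $\lambda=2$. By Cauchy–Schwarz,

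$$\Pr\nolimits_U(Z\le-1/8\mid S\in I)\ge\frac{(3/2-e^{1/8})^2}{e^2}-o(1).$$

Multiplying by $P_0(S\in I)$ proves the lemma. □

PROOF OF THEOREM 2. First let $n$ be large, and let $b\ne0$ be $k$-tier. Rescale it so that $a\cdot b=1$. Then $b=a+\theta'd$ for a unit vector $d\perp a$, and Lemma 4 gives $\theta'\ge\theta$.

On the event of Lemma 5, we have $S\ge\theta/20$ and $T=S+\theta'Z<0$. Since $H\le1/2$, Equation 1 gives a loss of at least $c\theta^2$. For $b=0$, the event $S\in I$ gives the same bound. Finally, $\Lambda\ge c\ln(2+n/k)$.

Finitely many pairs $(n,k)$ remain, and for them it suffices to show $L(n,k)>0$. Take $2k+3$ workers with $a$-values

$$1,1,1,\ 2,2,\ 3,3,\ \dots,\ k+1,k+1,$$

and choose one worker $i_l$ of each value $l$. By Equation 1, zero loss requires $T>0$ whenever $S>0$.

The workers other than $i_l$ and $i_{l+1}$ can be signed so that their $a$-values sum to zero. Use this signing and its negative, each with $x_{i_{l+1}}=1$ and $x_{i_l}=-1$. Averaging the two inequalities $T>0$ gives $b_{i_{l+1}}>b_{i_l}$. Likewise, the workers other than $i_1$ cancel in pairs, so $b_{i_1}>0$. Zero loss therefore needs $k+1$ tiers. □

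## 5. EXACT LIMITS FOR LARGE JURIES

Both results of this section use a *random grid* $\{R^{l+\omega}:l\in\mathbb Z\}$, where $R=e^{2\xi}$ and $\omega$ is uniform on $[0,1]$. Let $\bar u$ be the grid point nearest to $u>0$. Then $|u-\bar u|\le u$. The ratio of $u$ to the grid point below it is log-uniform on $[1,R]$, so Equation 8 gives

$$\mathbb E\Big(1-\frac{\bar u}u\Big)^2=1-\frac{\tanh\xi}\xi,\qquad\mathbb E\Big[1-\Big|1-\frac{\bar u}u\Big|\Big]=\frac2{\ln R}\ln\frac{2R}{R+1}.\tag{11}$$

Numbers within a factor $Q$ of each other are rounded to at most $\ln Q/\ln R+3$ grid points.

### 5.1 Jury Quality with Logarithmically Many Tiers

THEOREM 3. *Fix $p\in(1/2,1)$ and $\xi\in(0,\infty)$, and put $\rho=\sqrt{\tanh(\xi)/\xi}$. If $n\to\infty$ and $(\ln n)/(4k)\to\xi$, then*

$$\inf\{JQ_k(J):|J|\le n,\ JQ_{BV}(J)\ge p\}\ \longrightarrow\ \Phi\big(\rho\,\Phi^{-1}(p)\big).$$

Many weak workers act like one Gaussian observation, and tiers retain a fraction $\rho$ of its strength. The next lemma shows that the presence of strong workers cannot make this fraction worse.

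LEMMA 6. *Let $S$ be the BV margin of any jury. For $s>0$, put $g(s)=\mathbb E\,\Phi(s+S/s)$ and $z(s)=\Phi^{-1}(g(s))$. Then $z(\nu)\ge(\nu/\mu)\,z(\mu)$ whenever $0<\nu\le\mu$.*

PROOF. The number $g(s)$ is the Bayes accuracy of the jury together with an independent observation $N(\pm s,1)$, whose sign encodes the true answer. The observation alone has accuracy $\Phi(s)$, so $z(s)\ge s$.

Let $\varphi=\Phi'$. The function $e^v\varphi(s+v/s)$ is even in $v$, and the law of $S$ is proportional to $e^v$ times a symmetric law. Hence $\mathbb E[S\varphi(s+S/s)]=0$, and

$$g'(s)=\mathbb E\,\varphi(s+S/s)\le\varphi(z(s)).$$

The inequality is Jensen's, for the concave function $\varphi\circ\Phi^{-1}$. Thus $z'\le1$, and $z(\nu)\ge z(\mu)-(\mu-\nu)\ge(\nu/\mu)z(\mu)$. □

PROOF OF THEOREM 3. We begin with two observations.

(i) If $\|a_A\|\to0$, replacing the votes of $A$ by fair coins changes the accuracy of any strategy by $o(1)$. Indeed, their $\chi^2$-divergence from fair coins is $\prod_{i\in A}(1+\tanh^2a_i)-1\to0$.

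(ii) Let $k'\sim k$, let $u$ be a nonnegative vector with at most $n$ entries, and let $b$ be its least-squares $k'$-tier vector. Then

$$u\cdot b=\|b\|^2\ge(\rho^2-o(1))\|u\|^2,\qquad \max_i b_i\le\max_i u_i.$$

The equality and the bound on the maximum hold because weights are tier means. For the remaining inequality, set entries below $\|u\|/\sqrt{n\ln n}$ to zero. Round the rest to a random grid with parameter $\ln(n\ln n)/(4(k'-3))\to\xi$. This uses at most $k'$ tiers. By Equation 11, some shift has squared error at most $(1-\rho^2+o(1))\|u\|^2$. The squared error of $b$, which is $\|u\|^2-\|b\|^2$, is no larger.

*The guarantee.* Take any sequence of juries with $JQ_{BV}\ge p$. By passing to subsequences, it suffices to treat three cases.

(1) If $a_1\to\infty$, the first worker alone has quality tending to 1.

(2) If $a_1$ is bounded and $\|a\|\to\infty$, apply (ii) to $a$. The mean of $T$ is at least a fixed positive multiple of $\|b\|^2\to\infty$, and its variance is at most $\|b\|^2$. Again the quality tends to 1.

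(3) If $\|a\|$ is bounded, give the first $\lfloor\sqrt k\rfloor$ workers (the *head*) their exact weights. The other workers (the *tail*) have $\max a_i\to0$, and we may assume their norm tends to some $\mu$.

If $\mu=0$, then (i) and the optimality of BV show that the head alone has quality at least $p-o(1)$.

If $\mu>0$, apply (ii) to the tail with the remaining tiers. We may assume the norm of its weights tends to some $\nu\in[\rho\mu,\mu]$. The tail's contributions to $S$ and $T$ converge in Kolmogorov distance to $N(\mu^2,\mu^2)$ and $N(\nu^2,\nu^2)$. With $g$ defined from the head,

$$JQ_{BV}=g(\mu)+o(1),\qquad JQ_k\ge g(\nu)-o(1).$$

Lemma 6 gives the claimed guarantee.

*The matching juries.* Fix $\mu>\Phi^{-1}(p)$ and take $a=\mu w/\|w\|$. By the central limit theorem, $JQ_{BV}\to\Phi(\mu)>p$. Applying Equation 9 to positive multiples of a nonzero $k$-tier vector $b'$ gives, uniformly in $b'$,

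$$a\cdot b'/\|b'\|\le\rho\mu+o(1).\tag{12}$$

Given a $k$-tier vector $b$, let $A$ be the union of its positive tiers with fewer than $\ln n$ members. Then $|A|\le k\ln n$, so

$$\|a_A\|^2\le\mu^2\ln(1+\ln n)/\|w\|^2\to0.$$

By (i), we may replace the contribution of $A$ to $T$ by an independent symmetric variable $Y$.

Let $b'$ be $b$ with the entries in $A$ set to zero. If $b'=0$, the quality is $1/2+o(1)$. Otherwise $\max_ib'_i\le\|b'\|/\sqrt{\ln n}$, and the Berry–Esseen theorem gives

$$JQ(J,b)=\mathbb E\,\Phi(z+Y/\|b'\|)+o(1),\qquad z=\sum_ib'_i\tanh(a_i)/\|b'\|.$$

By Equation 12, $0\le z\le\rho\mu+o(1)$. Since $\Phi(z+v)+\Phi(z-v)\le2\Phi(z)$ for $z\ge0$, the quality is at most $\Phi(\rho\mu)+o(1)$. Let $\mu$ decrease to $\Phi^{-1}(p)$. □

COROLLARY 1. *If $(\ln n)/(4k)\to\xi\in(0,\infty)$, then $L(n,k)\to\max_{z\ge0}[\Phi(z)-\Phi(\rho z)]$. If $k=o(\ln n)$, then $L(n,k)\to1/2$.*

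PROOF. The matching juries give the lower bound in the first claim. For the upper bound, pass to a subsequence of nearly worst juries on which $JQ_{BV}$ converges. If the limit is $1/2$, the loss vanishes. Otherwise apply Theorem 3 with $p$ increasing to that limit. The second claim follows from monotonicity in $k$ by letting $\xi\to\infty$. □

EXAMPLE 1. *Since $u\varphi(u)\le1/\sqrt{2\pi e}$, the limiting loss is at most $\ln(1/\rho)/\sqrt{2\pi e}$. For $k=\lceil\frac12\ln n\rceil$ we have $\xi=1/2$, and this bound is below $0.96\%$.*

### 5.2 Error Exponent with Few Tiers

Corollary 1 rules out a useful additive guarantee when $k=o(\ln n)$. A guarantee survives for the *error exponents*

$$E_k(J)=-\ln(1-JQ_k(J)),\qquad E_{BV}(J)=-\ln(1-JQ_{BV}(J)).$$

THEOREM 4. *If $n\to\infty$ and $1\le k=o(\ln n)$, then*

$$\inf_{|J|\le n}\frac{E_k(J)}{E_{BV}(J)}=(1+o(1))\,\frac{k\ln4}{\ln n}.$$

PROOF. *The guarantee.* It suffices to consider juries with $E_k/E_{BV}\le2k/\ln n=o(1)$. We first show that these have $H=(1-o(1))E_{BV}$.

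Equation 2 gives $H\le E_{BV}$. Jensen's inequality gives

$$1-JQ_{BV}=\tfrac12e^{-H}\,\mathbb E_Ue^{-|S|}\ge\tfrac12e^{-H-\|a\|}.$$

The first worker alone shows $E_k\ge c(1+a_1)$. Since $h(u)\ge c\min\{u,u^2\}$ for $u\ge0$,

$$\|a\|^2\le C(1+a_1)H\le CE_kE_{BV}=o(E_{BV}^2).$$

Together with $\ln2\le E_k$, this proves the claim.

Now discard the workers with $h(a_i)<H/(n\ln n)$. They account for at most $H/\ln n$ of $H$. Since $h(u)/u$ is increasing, the remaining $a_i$ lie within a factor $n\ln n$ of each other. Round them to a random grid with fixed ratio $R$.

By convexity, worker $i$ contributes at least $h(a_i)(1-|1-\bar a_i/a_i|)\ge0$ to the sum in Equation 2. By Equation 11, for some shift these contributions total at least

$$(1-o(1))\,\frac{2H}{\ln R}\ln\frac{2R}{R+1}.$$

At most $(1+o(1))\ln n/\ln R$ grid points are used. Keep the $k$ that contribute most, and give all other workers weight zero. Then

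$$E_k\ge(1-o(1))\,\frac{2kH}{\ln n}\ln\frac{2R}{R+1}.$$

Letting $R\to\infty$ proves the guarantee.

*The matching juries.* Take $a_i=M/(i+\ln n)$ for $1\le i\le n$, with $M=n^2$. Then $E_{BV}\ge H\ge(1-o(1))M\ln n$.

Let $b$ be $k$-tier. We may assume $b\ne0$, since $b=0$ has exponent $\ln 2$. Sort the workers of positive weight by increasing $a_i/b_i$. Let $A$ be the shortest prefix holding at least half the total weight, and let $\lambda$ be the ratio of its last worker.

Without that worker, the prefix holds less than half the weight and contains every $i$ with $a_i<\lambda b_i$. Therefore

$$2\sum_{i\in A}a_i\le2a_1+\sum_i\big[\lambda b_i-2(\lambda b_i-a_i)_+\big]=2a_1+\sum_i\min\{\lambda b_i,\ 2a_i-\lambda b_i\}.$$

Workers of weight zero contribute nothing to the last sum. A tier with $\lambda b_i=\beta>0$ contributes at most

$$\int_0^\infty\big(\min\{\beta,\ 2M/s-\beta\}\big)_+\,ds=M\ln4.$$

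If all workers in $A$ are wrong, then $T\le0$. Each is wrong with probability at least $\frac12e^{-2a_i}$. Hence

$$E_k\le kM\ln4+2a_1+(n+1)\ln2=(1+o(1))\,kM\ln4.\qquad\square$$

## 6. EXTENSIONS TO BUDGETS AND PRIORS

### 6.1 JSP Extension

For a pool of candidates with costs and a budget, let $OPT_{BV}$ and $OPT_k$ be the maxima of $JQ_{BV}$ and $JQ_k$ over feasible juries.

COROLLARY 2. *Over all JSP instances with at most $N$ candidates and a uniform prior, the supremum of $OPT_{BV}-OPT_k$ is $L(N,k)$.*

PROOF. For the upper bound, apply tiers to the jury attaining $OPT_{BV}$. For the lower bound, use any jury as the pool and make all of it affordable. □

The same argument transfers Theorems 3 and 4 to JSP. In particular, the best MV jury can have an error exponent $(1+o(1))\log_4N$ times smaller than the best BV jury, and this is the worst case.

### 6.2 Incorporation of Prior

Suppose one answer has prior probability $\alpha\in[1/2,1)$, and allow the strategy to add a constant $b_0\ge0$ to that answer's tally. Put $x_0=1$ if that answer is true and $x_0=-1$ otherwise. The margin in favor of the truth is then $b_0x_0+T$. So, as in [16, Theorem 3], the prior acts as one more independent worker, of quality $\alpha$. Theorem 1 therefore holds for every such prior, with $n+1$ in place of $n$.

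## 7. RELATED WORKS

**Jury Selection and Voting.** The optimality of log-odds weights goes back to Nitzan and Paroush [11]. Berend and Kontorovich [1] and Kontorovich and Avital [9] bound the error of the optimal rule. Worker selection is studied in [3, 10, 16]. The closest result to ours is the bound $e^{n\delta/4}-1$ of [16] for buckets of width $\delta$. It was designed for computing JQ and has no matching lower bound. We know of no earlier determination of the loss as a function of the number of weights.

**Vectors with Few Values.** Geometric rounding approximates a unit vector within $\varepsilon$ using $O(\varepsilon^{-1}\log(n/\varepsilon))$ values. This fact, and the use of the profile $i^{-1/2}$ to force a logarithm, appear for example in Bollobás and Nikiforov [2]. Used directly, such an approximation bounds the loss only linearly in $\varepsilon$. Theorem 1 obtains the square by also using the minimality of the clustering.

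**Threshold Functions.** Servedio [13] and De et al. [4] approximate threshold functions by ones with small integer weights. They bound the magnitude of the weights and measure disagreement under uniform inputs. We count different weights and measure accuracy under the jury's own distribution.

**Anti-Concentration.** Equation 7 is the Fourier form of the Littlewood–Offord bound of Erdős [5], in the manner of Halász [8]. The principle that concentration forces arithmetic structure was developed by Tao and Vu [14] and by Rudelson and Vershynin [12]. Lemma 3 applies this principle to the optimal clustering error.

## 8. CONCLUSIONS

We have measured what a jury of independent workers loses when its votes may carry only $k$ different weights. For $n\ge2k+3$ and a uniform prior, the worst-case loss has order $\min\{1,\ln^2(n/k)/k^2\}$, and least-squares tiers attain it. We also obtained the exact limiting quality when $k$ is proportional to $\ln n$, and the asymptotically exact exponent ratio when $k=o(\ln n)$. The constants in Theorems 1 and 2 are not optimized, and Theorems 3 and 4 give no convergence rate. Tasks with more than two answers are not covered.
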